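# A Cube-Root Law for Directional Hölder Metric Regularity of Generic Tame Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed graph that is semialgebraic, or definable in an o-minimal structure. We prove that, for all linear maps $A$ outside a set of lower dimension, $F+A$ is directionally Hölder metrically regular of order $1/3$ at every point and in every direction in which it is open. This order is independent of dimensions and degrees, and it is sharp already for $n=m=2$. It comes from a covering estimate whose constant is proportional to the distance to the set where openness fails. The same conclusion holds for the sum of $F$ and a $C^\infty$ mapping after almost every quadratic perturbation. For definable graphs of dimension at most $m$ the generic order is $1/2$, and the coderivative condition of Huynh, Nguyen and Théra is generically necessary for orders up to $1/2$. For larger graphs its necessity can fail on an open dense set of linear perturbations.

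## 1 Introduction

Metric regularity bounds the distance from a point $x$ to the solution set of an inclusion $y\in F(x)$ by a multiple of the residual $d(y,F(x))$. Much of the stability theory of optimization rests on it [1]. It fails at singular points, and a small change of $F$ usually moves these points without removing them. Hölder metric regularity, in which the residual is raised to a power $\gamma\le1$, was designed for this situation; see Borwein and Zhuang [2], Frankowska and Quincampoix [3] and Ioffe [4]. Higher-order sufficient conditions for openness and Hölder estimates at a given singular point appear, for instance, in [5–7].

Another way to weaken metric regularity is to require it only near a direction, as in Arutyunov, Avakov and Izmailov [8] and Gfrerer [9]. Huynh, Nguyen and Théra [10] combined the two ideas. They characterized directional Hölder metric regularity by a nonlocal slope, gave a coderivative condition for it and for its stability, and asked whether that condition is necessary. In these results the order $\gamma$ is prescribed. This leaves two basic questions: in which directions does some Hölder estimate hold, and what order should one expect?

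For closed semialgebraic multifunctions, Lee and Pham [11] showed that openness is equivalent to Hölder metric regularity of an unspecified order. The functions $x^{2k+1}$ show that no order works for all of them, and the known effective Łojasiewicz exponents depend on degree and dimension [12]. The Sard theorems of Ioffe [13] and of Drusvyatskiy, Ioffe and Lewis [14] give Lipschitz behavior for almost every right-hand side $y$, so they leave out the singular points.

The aim of this article is to answer both questions for generic data in finite dimensions, at all points of the graph simultaneously. Let $F$ be closed and definable, and let $G=F+A$ with $A$ a generic linear map. Denote by $\rho(x,y)$ the distance, truncated at $1$, to the set where $G$ is not open. We prove that on bounded parts of the graph
$$B\big(y,\;c\,\rho(x,y)\,s^2\big)\subset G(B(x,s))\qquad\text{for }0<s\le\rho(x,y).$$
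It follows that, at every point and in every direction,
$$\text{openness}\iff\text{Hölder metric regularity of some order}\iff\text{Hölder metric regularity of order }1/3 .$$

The first-order analogue of this estimate comes from combining Ioffe's theorem with the idea of the radius theorem [15]. The second-order argument builds on the generic analysis of scalar functions in [14] and on the nondegenerate covectors of stratified Morse theory [16]. For vector-valued mappings a new difficulty appears, because degenerate singular points survive perturbation, as they do in Mather's theory of generic projections [17]. We do not classify them. The key step shows that a defect of curvature of size $\delta$ can be removed by a *linear* perturbation of size $O(\delta)$, uniformly up to the singularities of the graph.

Section 2 fixes the notation. Section 3 introduces two slopes and derives sufficient conditions for regularity. Section 4 bounds these slopes from below for generic perturbations. Section 5 contains the main theorems, a stability result, the answer to the question of [10] for generic data, and the proof of sharpness. Section 6 gives applications to parameterized optimization, and Section 7 concludes.

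## 2 Notations and Preliminaries

The spaces $X=\mathbb R^n$, $Y=\mathbb R^m$ and $Z=X\times Y$ carry Euclidean norms, and $\mathcal L$ is the space of linear maps from $X$ to $Y$. Open and closed balls are written $B(p,r)$ and $\bar B(p,r)$, and $d(p,\emptyset)=+\infty$. A multifunction $F:X\rightrightarrows Y$ is *closed* if its graph $\operatorname{gph}F$ is closed. It is *metrically $\gamma$-regular* at $\bar p=(\bar x,\bar y)\in\operatorname{gph}F$ if, for some $\tau>0$,
$$d(x,F^{-1}(y))\le\tau\,d(y,F(x))^\gamma\tag{1}$$
for all $(x,y)$ near $\bar p$. This is equivalent to the inclusion $B(y,cs^{1/\gamma})\subset F(B(x,s))$ for some $c>0$, all small $s$ and all graph points $(x,y)$ near $\bar p$ [2]. The case $\gamma=1$ is metric regularity.

For a direction $e\in Z$ and $\delta>0$, consider the open set
$$V_\delta=\Big(B(\bar p,\delta)\cap\big(\bar p+\operatorname{cone}B(e,\delta)\big)\Big)\setminus\{\bar p\}.$$

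**Definition 2.1** ([10]). Let $\gamma\in(0,1]$. The multifunction $F$ is *metrically $\gamma$-regular at $\bar p$ in the direction $e$* if there are $\tau,\delta>0$ such that (1) holds for all $(x,y)\in V_\delta$ with $d(y,F(x))\le\delta\|(x,y)-\bar p\|^{1/\gamma}$.

**Definition 2.2.** The multifunction $F$ is *open at* $(x,y)\in\operatorname{gph}F$ if $y\in\operatorname{int}F(U)$ for every neighborhood $U$ of $x$. It is *open at $\bar p$ in the direction $e$* if, for some $\delta>0$, it is open at every point of $\operatorname{gph}F\cap V_\delta$.

Let $\Sigma(F)$ be the closure of the set of graph points at which $F$ is not open. Let $\operatorname{Crit}(F)$ be the closed set of graph points at which $F$ is not metrically regular. Clearly $\Sigma(F)\subset\operatorname{Crit}(F)$. We say that a set *approaches $\bar p$ along $e$* if it meets every $V_\delta$. For $e\neq0$ this means that $e$ lies in its contingent cone at $\bar p$. Thus $F$ is open in the direction $e$ exactly when $\Sigma(F)$ does not approach $\bar p$ along $e$.

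We shall use the inclusion
$$B(q,3\theta\|q-\bar p\|)\subset V_\delta\quad\text{for all }q\in V_{\delta/2},\qquad\text{where }\theta=\frac{\delta}{6(\|e\|+\delta)}\le\frac16 .\tag{2}$$
To verify it, write $q-\bar p=ae'$ with $e'\in B(e,\delta/2)$. The radius is then at most $a\delta/2$ and at most $\|q-\bar p\|/2$.

With $D^*F$ the Fréchet coderivative, put
$$m_F(p)=\inf\{\|x^*\|:\ x^*\in D^*F(p)(y^*),\ \|y^*\|=1\}.$$
The sufficient condition $(0,0)\notin\operatorname{Cr}^\gamma F(\bar p,e)$ of [10] can be written as
$$m_F(p)\ge a\|p-\bar p\|^{1/\gamma-1}\quad\text{on }\operatorname{gph}F\cap V_\delta,\ \text{ for some }a,\delta>0.\tag{$\mathrm C_\gamma$}$$
Indeed, the auxiliary vectors $w_k\to0$ in the definition of $\operatorname{Cr}^\gamma$ contribute a factor $\|w_k\|^{\gamma-1}\ge1$. They may be taken to be positive multiples of $y_k^*$ that tend to $0$ arbitrarily slowly.

*Definable* means definable in a fixed o-minimal expansion of the real field; semialgebraic and globally subanalytic sets are examples. A property is *generic* if it holds outside a closed definable set of lower dimension. We use the following standard facts.

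- First-order formulas preserve definability, and definable maps do not raise dimension. A nonempty definable set $S$ satisfies $\dim(\operatorname{cl}S\setminus S)<\dim S$, and a definable null set has lower dimension than the ambient space [18].
- For every finite $r$, a closed definable set has a finite definable Whitney stratification of class $C^r$ in which a prescribed definable subset is a union of strata [18]. Strata of top dimension are relatively open. *Condition (a)* holds: if points of one stratum converge to a point of a stratum $S$, then every limit of their tangent spaces contains the tangent space of $S$.
- *Thom's isotopy lemma.* A proper smooth map from a Whitney stratified set to an open ball, which is a submersion on each stratum, has a topological trivialization preserving the strata [16, Part I, §1.5].
- *Mordukhovich's criterion.* A closed multifunction is metrically regular at a point if and only if its graph has no nonzero limiting normal there whose component in the domain space vanishes [1, Theorem 9.43].

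## 3 Slope Conditions for Directional Hölder Metric Regularity

In this section $F$ is an arbitrary closed multifunction.

**Definition 3.1.** A pair $(E,\varepsilon)\in\mathcal L\times\mathbb R$ is a *barrier* of $F$ at $p\in\operatorname{gph}F$ if there are a unit vector $\lambda\in Y$ and $K\ge0$ such that
$$\langle\lambda,w+Eh\rangle+K\|w+Eh\|^2+\varepsilon\|h\|^2\ge0\tag{3}$$
for all small $(h,w)$ with $p+(h,w)\in\operatorname{gph}F$. The *first- and second-order slopes* are
$$\mu^1_F(p)=\inf\|E\|,\qquad\mu^2_F(p)=\inf(\|E\|+\varepsilon),$$
where both infima run over the barriers at $p$ with $\varepsilon\ge0$.

Let $\mathcal D(F)$ be the set of points at which $(0,0)$ is a barrier. Let $\mathcal P(F)$ be the set of points at which $(0,\varepsilon)$ is a barrier for some $\varepsilon$.

**Lemma 3.1.** *Let $p=(x,y)\in\operatorname{gph}F$.*

*(i) If $p\in\mathcal D(F)$, then $F$ is not open at $p$.*

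*(ii) If $p\in\mathcal P(F)$, then $m_F(p)=0$. Moreover, $d(x,F^{-1}(y-t\lambda))\ge c\sqrt t$ for some unit vector $\lambda$, some $c>0$ and all small $t>0$.*

*(iii) Let $g:X\to Y$ be $C^2$, and let $(E,\varepsilon)$ be a barrier of $F+g$ at $(x,y+g(x))$. Then $(E+Dg(x),\varepsilon')$ is a barrier of $F$ at $p$ for every $\varepsilon'>\varepsilon+\frac12\|D^2g(x)\|$. If $g$ is linear, one may take $\varepsilon'=\varepsilon$.*

*Proof.* Suppose (3) holds with $E=0$. If $y-t\lambda\in F(x+h)$ with $t>0$ and $h$ small, then $\varepsilon\|h\|^2\ge t-Kt^2\ge t/2$. Also, $(0,-\lambda)$ is a Fréchet normal to the graph. This gives (i) and (ii).

For (iii), an increment $(h,w)$ in $\operatorname{gph}F$ corresponds to the increment $(h,w+Dg(x)h+r(h))$ in $\operatorname{gph}(F+g)$, where $\|r(h)\|\le(\frac12\|D^2g(x)\|+o(1))\|h\|^2$. Insert this in (3) and use $\|a+r(h)\|^2\le2\|a\|^2+O(\|h\|^4)$. For linear $g$ one has $r=0$. ∎

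The next lemma follows the usual variational proof of covering theorems, with a quadratic penalty in place of Ekeland's.

**Lemma 3.2.** *Let $j\in\{1,2\}$, $\sigma,s\in(0,1]$ and $p_0=(x_0,y_0)\in\operatorname{gph}F$. If $\mu_F^j\ge\sigma$ on $\operatorname{gph}F\cap B(p_0,2s)$, then*
$$B(y_0,\sigma s^j/4)\subset F(B(x_0,s)).$$

*Proof.* Put $\varepsilon=\sigma s^{j-2}/4$ and let $\|y-y_0\|<\varepsilon s^2$. The coercive function $(x,z)\mapsto\|z-y\|+\varepsilon\|x-x_0\|^2$ attains its minimum over $\operatorname{gph}F$ at some $p_1=(x_1,y_1)$. Comparison with $p_0$ gives $\|x_1-x_0\|<s$ and $\|y_1-y_0\|<2\varepsilon s^2\le s/2$. So $p_1\in B(p_0,2s)$, and it suffices to show that $y_1=y$.

Suppose that $r=\|y_1-y\|>0$. Put $\lambda=(y_1-y)/r$ and $Eh=2\varepsilon\langle x_1-x_0,h\rangle\lambda$. Let $p_1+(h,w)\in\operatorname{gph}F$ with $\|w\|\le r/2$, and let $w^\perp$ be the component of $w$ orthogonal to $\lambda$. By minimality,
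$$r-\langle\lambda,Eh\rangle-\varepsilon\|h\|^2\le\|r\lambda+w\|\le r+\langle\lambda,w\rangle+\|w^\perp\|^2/r .$$
Since $\|w^\perp\|\le\|w+Eh\|$, the pair $(E,\varepsilon)$ is a barrier at $p_1$, and $\|E\|\le2\varepsilon s$. For $j=1$ this gives $\mu^1_F(p_1)\le\sigma/2$. For $j=2$ it gives $\mu^2_F(p_1)\le3\sigma/4$. Both contradict the hypothesis. ∎

**Theorem 3.1.** *Let $j\in\{1,2\}$. Suppose that $\mu^j_F(p)\ge a\|p-\bar p\|$ on $\operatorname{gph}F\cap V_\delta$ for some $a,\delta>0$. Then $F$ is metrically $\frac1{j+1}$-regular at $\bar p$ in the direction $e$.*

*Proof.* We may assume $a,\delta\le1$. Let $q=(x,y')\in V_{\delta/2}$ and $t=\|q-\bar p\|$, and suppose that $0<r:=d(y',F(x))\le\eta t^{j+1}$. Choose $y\in F(x)$ with $\|y-y'\|=r$, and put $s=(16r/a)^{1/(j+1)}$.

If $\eta$ is small in terms of $a$ and $\theta$, then $r\le\theta t$ and $s\le\theta t$. By (2), $\mu_F^j\ge at/2$ at all graph points in $B((x,y),2s)\subset B(q,3\theta t)$. Since $ats^j/8\ge as^{j+1}/8>r$, Lemma 3.2 gives $d(x,F^{-1}(y'))\le s$. ∎

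## 4 Slopes under Generic Perturbations

**Definition 4.1.** A closed multifunction $G$ is *nondegenerate* if for every $R>0$ there is $c>0$ such that
$$\mu^1_G(p)\ge c\min\{1,d(p,\mathcal P(G))\},\qquad\mu^2_G(p)\ge c\min\{1,d(p,\mathcal D(G))\}\tag{4}$$
for all $p\in\operatorname{gph}G$ with $\|p\|\le R$.

We need a variant of Ioffe's Sard theorem [13] and of the generic continuity theorem of Daniilidis and Pang [19]. For a Euclidean space $\mathcal A$ and a set $\mathcal N\subset\mathcal A\times Z$, write $\mathcal N_a=\{p:(a,p)\in\mathcal N\}$.

**Lemma 4.1.** *Let $\mathcal N$ be the image of a definable set under a $C^\infty$ diffeomorphism of $\mathcal A\times Z$. For almost every $a_0\in\mathcal A$ and every $R>0$ there is $C>0$ such that*
$$d(p,\mathcal N_{a_0})\le C\|a-a_0\|\quad\text{whenever }(a,p)\in\operatorname{cl}\mathcal N,\ \|p\|\le R,\ \|a-a_0\|\le1/C .$$
*If $\mathcal N$ is definable, this holds for generic $a_0$.*

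*Proof.* Take a Whitney stratification of $\operatorname{cl}\mathcal N$, of high smoothness, in which $\mathcal N$ is a union of strata. By Sard's theorem, almost every $a_0$ is a regular value of the projection of each stratum to $\mathcal A$. In the definable case the critical values form a definable null set, so this holds generically. Fix such an $a_0$, and let $(a_0,\hat p)\in\operatorname{cl}\mathcal N$.

By condition (a), every limiting normal to $\operatorname{cl}\mathcal N$ at this point is orthogonal to its stratum. Hence no nonzero limiting normal has the form $(a^*,0)$. Mordukhovich's criterion gives $\tau$ such that
$$d(p,(\operatorname{cl}\mathcal N)_{a_0})\le\tau\|a-a_0\|\quad\text{for all }(a,p)\in\operatorname{cl}\mathcal N\text{ near }(a_0,\hat p).\tag{5}$$

Next choose an arbitrarily small $r>0$ such that the sphere of radius $r$ about $\hat p$ is transverse to the strata of the fibre over $a_0$. Intersect the strata with $U\times B(\hat p,r)$ and with $U\times\partial B(\hat p,r)$, where $U$ is an open ball about $a_0$. By condition (a) and compactness, for small $U$ the proper projection
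$$\operatorname{cl}\mathcal N\cap(U\times\bar B(\hat p,r))\to U$$
is a submersion on each of the resulting strata. One of these strata is nonempty and contained in $\mathcal N$. By Thom's lemma it meets the fibre over $a_0$. Therefore $(\operatorname{cl}\mathcal N)_{a_0}=\operatorname{cl}(\mathcal N_{a_0})$.

If the conclusion failed for $C=1,2,\dots$, a subsequence of the offending points would converge to some $(a_0,\hat p)\in\operatorname{cl}\mathcal N$. This would contradict (5). ∎

**Theorem 4.1.** *Let $F$ be closed and definable. For generic $A_0\in\mathcal L$, the multifunction $G=F+A_0$ is nondegenerate. If $\dim\operatorname{gph}F\le m$, then generically one also has $\mathcal P(G)\subset\operatorname{cl}\mathcal D(G)$.*

*Proof.* Put $\Gamma=\operatorname{gph}F$ and consider the definable sets
$$\mathcal N^0=\{(A,p):(A,0)\text{ is a barrier of }F\text{ at }p\},$$
$$\mathcal N^1=\{(A,p):(A,\varepsilon)\text{ is a barrier of }F\text{ at }p\text{ for some }\varepsilon\}.$$
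Take $A_0$ generic in the sense of Lemma 4.1 for both sets, and let $\Psi(x,y)=(x,y+A_0x)$. By Lemma 3.1(iii), $(E,\varepsilon)$ is a barrier of $G$ at $\Psi p$ exactly when $(A_0+E,\varepsilon)$ is a barrier of $F$ at $p$. In particular,
$$\mathcal D(G)=\Psi(\mathcal N^0_{A_0}),\qquad\mathcal P(G)=\Psi(\mathcal N^1_{A_0}).$$
The first inequality in (4) now follows directly from Lemma 4.1. To obtain the second, we must remove the term $\varepsilon\|h\|^2$ from a barrier by changing $A$ by $O(\varepsilon)$.

Fix a definable $C^3$ Whitney stratification of $\Gamma$. The normal bundle $NM=\{(p,\xi):p\in M,\ \xi\perp T_pM\}$ of a stratum $M$ has dimension $n+m$. Hence
$$\Delta=\bigcup_M\big(\operatorname{cl}NM\setminus NM\big)$$
has dimension less than $n+m$. It is invariant under multiplication of $\xi$ by nonzero scalars.

For $(p,\xi)\in NM$, let $W$ be the shape operator on $T=T_pM$. This is the self-adjoint operator such that $\langle Wv,v\rangle=\langle\xi,\omega''(0)\rangle$ for every $C^2$ curve $\omega$ in $M$ with $\omega(0)=p$ and $\omega'(0)=v$. If $\varphi$ is $C^2$ and $\nabla\varphi(p)=\xi$, the Hessian of $\varphi|_M$ at $p$ is $\langle Wv,v\rangle+D^2\varphi(p)(v,v)$. By Weingarten's formula, each vector $(u,\zeta)$ tangent to $NM$ at $(p,\xi)$ satisfies
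$$u\in T,\qquad\langle\zeta,v\rangle=-\langle u,Wv\rangle\quad\text{for all }v\in T.\tag{6}$$

For $A\in\mathcal L$ put $\pi_A(h,w)=w+Ah$ and $L_A=\ker\pi_A$. Thus $L_A^\perp$ consists of the vectors $\pi_A^*\lambda=(A^*\lambda,\lambda)$. We call $(p,\lambda,A)$ a *fold* if $p\in\Gamma$, $\|\lambda\|=1$, and the vector $\xi=\pi_A^*\lambda$ satisfies
$$(p,\xi)\notin\Delta,\qquad\langle\xi,q-p\rangle\ge-o(\|q-p\|)\quad\text{for }q\in\Gamma .$$
Then $\xi$ is normal to the stratum $M$ through $p$, so $T$ and $W$ are defined.

**Claim 1.** *Let $(A,\varepsilon)$ be a barrier of $F$ at $p$, and let $\sigma>\max\{\varepsilon,0\}$. There are folds $(p_k,\lambda_k,A_k)$ with $(p_k,A_k)\to(p,A)$ and $\langle W_kv,v\rangle\ge-3\sigma\|v\|^2$ on $T_k\cap L_{A_k}$.*

With $\lambda$ and $K$ as in (3), the polynomial
$$\varphi(q)=\langle\lambda,\pi_A(q-p)\rangle+K\|\pi_A(q-p)\|^2+\sigma\|q-p\|^2$$
has a strict local minimum on $\Gamma$ at $p$. Choose $z_k\to0$ outside the set $\{\xi-\nabla\varphi(q):(q,\xi)\in\Delta\}$, which has dimension less than $n+m$. The functions $\varphi+\langle z_k,\cdot\rangle$ have local minimizers $p_k\to p$ on $\Gamma$. Their gradients $\xi_k$ at $p_k$ satisfy $(p_k,\xi_k)\notin\Delta$ and $\xi_k\to\pi_A^*\lambda$.

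Write $\xi_k=(a_k,l_k)$ and put $A_k=A+l_k(a_k-A^*l_k)^{\mathsf T}/\|l_k\|^2$. Then $A_k\to A$ and $\xi_k=\pi_{A_k}^*l_k$. So $(p_k,l_k/\|l_k\|,A_k)$ is a fold. For $v\in T_k\cap L_{A_k}$, the second-order necessary condition on the stratum gives
$$\|l_k\|\langle W_kv,v\rangle\ge-2K\|\pi_Av\|^2-2\sigma\|v\|^2\ge-\big(2K\|A-A_k\|^2+2\sigma\big)\|v\|^2 .$$
Since $\|l_k\|\to1$, the claim holds for large $k$.

**Claim 2.** *If $(p,\lambda,A)$ is a fold and $\langle Wv,v\rangle>0$ for all nonzero $v\in T\cap L_A$, then $(A,p)\in\mathcal N^0$.*

For large $K$, the form $\langle Wv,v\rangle+2K\|\pi_Av\|^2$ is positive definite on $T$. Hence $p$ is a local minimizer on $M$ of
$$\varphi(q)=\langle\lambda,\pi_A(q-p)\rangle+K\|\pi_A(q-p)\|^2 .$$
We must show that it is a local minimizer on $\Gamma$. This is an identification argument of the kind used in [14].

Suppose that $q_k\to p$ in $\Gamma$ with $\varphi(q_k)<0$, and put $r_k=\|q_k-p\|$. By the definition of a fold, there are positive $\delta_k\to0$ such that $\varphi\ge-\delta_kr_k$ on $\Gamma\cap\bar B(q_k,r_k)$. Let $q_k'$ minimize
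$$\varphi_k=\varphi+(\delta_k/r_k)\|\cdot-q_k\|^2$$
over this set. The function $\varphi_k$ is nonnegative at the points of $\Gamma$ on the boundary sphere and negative at $q_k$. So $q_k'$ lies in the open ball, and $\varphi(q_k')<0$.

The gradient $\nabla\varphi_k(q_k')$ is normal to the stratum through $q'_k$ and tends to $\xi$. Since $(p,\xi)\notin\Delta$, that stratum is $M$ for large $k$. This contradicts the local minimality of $p$ on $M$.

**Claim 3.** *For generic $A_0$ and every $R>0$ there is $b>0$ such that every fold with $\|p\|\le R$ and $\|A-A_0\|\le b$ satisfies*
$$\langle|W|v,v\rangle\ge b\|v\|^2\quad\text{for all }v\in T\cap L_A,\qquad\text{where }|W|=(W^2)^{1/2}.\tag{7}$$

For each $M$, take a definable Whitney stratification of $\operatorname{cl}NM$, of high smoothness, in which $NM$ is a union of strata. The map $(p,\lambda,A)\mapsto(p,\pi_A^*\lambda)$ is a submersion from $Z\times(Y\setminus\{0\})\times\mathcal L$ to $Z\times Z$. By parametric transversality, for generic $A_0$ the map $(p,\lambda)\mapsto(p,\pi_{A_0}^*\lambda)$ is transverse to all these strata $S$. Explicitly, whenever $(p,\xi)\in S$ and $0\ne\xi\in L_{A_0}^\perp$,
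$$\{\zeta:(u,\zeta)\in T_{(p,\xi)}S\text{ for some }u\}+L_{A_0}^\perp=Z.\tag{8}$$

Suppose the claim fails for such an $A_0$. Then there are folds $(p_k,\lambda_k,A_k)$, with $p_k$ bounded and $A_k\to A_0$, and unit vectors $v_k\in T_k\cap L_{A_k}$ such that
$$\beta_k=\langle|W_k|v_k,v_k\rangle\to0 .$$
Passing to a subsequence, we may assume that the points $(p_k,\xi_k)$ lie in one stratum of one bundle $NM$ and converge to a point $(p,\xi)$ of a stratum $S\subset\operatorname{cl}NM$. We may also assume that $v_k\to v$. Then $0\neq\xi\in L_{A_0}^\perp$, and $v$ is a unit vector in $L_{A_0}$.

Let $v_k'$ be the orthogonal projection of $v_k$ onto the sum of the eigenspaces of $W_k$ with eigenvalues in $[-1,1]$. Then
$$\|v_k-v_k'\|^2\le\beta_k,\qquad\|W_kv_k'\|^2\le\beta_k .$$
Take $(u,\zeta)\in T_{(p,\xi)}S$. By condition (a), it is a limit of vectors $(u_k,\zeta_k)$ tangent to $NM$ at $(p_k,\xi_k)$. By (6),
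$$\langle\zeta,v\rangle=\lim\langle\zeta_k,v_k'\rangle=-\lim\langle u_k,W_kv_k'\rangle=0 .$$
So $v$ is orthogonal to both summands in (8), which is impossible.

From now on $A_0$ is also generic in the sense of Claim 3.

**Claim 4.** *Given $R$ and $b$ as in Claim 3, there are $\delta_0,C_1>0$ with the following property. Let $(p,\lambda,A)$ be a fold with $\|p\|\le R$ and $\|A-A_0\|\le b$. Suppose that $\langle Wv,v\rangle\ge-\delta\|v\|^2$ on $T\cap L_A$, where $0<\delta\le\delta_0$. Then $(A',p)\in\mathcal N^0$ for some $A'$ with $\|A'-A\|\le C_1\delta$.*

Let $J:Z\to Z$ equal $\operatorname{sign}W$ on $T$ and $0$ on $T^\perp$, so that $\|J\|\le1$. Put $t=2\delta/b$ and $L'=(I+tJ)L_A$. Choose $\delta_0$ so small that $t(1+\|A_0\|+b)\le1/2$.

The operator $I+tJ$ is invertible and maps $T$ onto itself. Hence $T\cap L'=(I+tJ)(T\cap L_A)$. For $v\in T\cap L_A$, inequality (7) gives
$$\langle W(v+tJv),v+tJv\rangle=(1+t^2)\langle Wv,v\rangle+2t\langle|W|v,v\rangle\ge2\delta\|v\|^2 .$$
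So the form of $W$ is positive definite on $T\cap L'$.

Write $J(h,-Ah)=(J_1h,J_2h)$, where $\|J_i\|\le1+\|A\|$. Then $L'=L_{A'}$ with
$$A'=(A-tJ_2)(I+tJ_1)^{-1},\qquad\|A'-A\|\le2t(1+\|A\|)^2 .$$
Both $L_A$ and the range of $J$ are orthogonal to $\xi=\pi_A^*\lambda$. Therefore $\xi\in L_{A'}^\perp$, that is, $\xi=\pi_{A'}^*\lambda$. Thus $(p,\lambda,A')$ is a fold with the same $\xi$ and the same $W$, and Claim 2 applies.

We now prove the second inequality in (4). Let $p\in\Gamma$ with $\|p\|\le R-1$, and suppose that $\mu^2_G(\Psi p)<\sigma\le\min\{1,b,\delta_0/3\}$. Claim 1, followed by Claim 4 with $\delta=3\sigma$, gives $(A',p')\in\mathcal N^0$ with
$$\|p'-p\|<\sigma,\qquad\|A'-A_0\|\le(1+3C_1)\sigma .$$
By Lemma 4.1, $d(p,\mathcal N^0_{A_0})\le C_2\sigma$ whenever $\sigma\le\sigma_0$, where $C_2$ and $\sigma_0$ do not depend on $p$. Consequently
$$\mu^2_G(\Psi p)\ge\min\{\sigma_0,\ d(p,\mathcal N^0_{A_0})/C_2\}.$$
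Since $R$ is arbitrary and $\Psi$ is a linear isomorphism, $G$ is nondegenerate.

Finally, let $\dim\Gamma\le m$ and $(A_0,p)\in\mathcal N^1$. Claim 1 gives folds $(p',\lambda,A)$ with $(A,p')$ arbitrarily close to $(A_0,p)$. As $A$ varies with $A^*\lambda$ fixed, $L_A$ ranges over an open set of $n$-planes in the hyperplane $\xi^\perp\supset T$. So we may assume general position:
$$\dim(T\cap L_A)=\max\{0,\dim T-m+1\}\le1 .$$
If the form of $W$ is nonnegative on $T\cap L_A$, then Claim 4 with $\delta\to0$ gives $(A,p')\in\operatorname{cl}\mathcal N^0$. Otherwise $T\cap L_A$ is a line on which the form is negative, and $\dim T=m$. The stratum is then open in $\Gamma$, so $(p',-\lambda,A)$ is a fold to which Claim 2 applies. In both cases $(A,p')\in\operatorname{cl}\mathcal N^0$. Hence $(A_0,p)\in\operatorname{cl}\mathcal N^0$, and Lemma 4.1 gives $p\in\operatorname{cl}(\mathcal N^0_{A_0})$. ∎

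For smooth data that need not be definable, we use quadratic perturbations. Let $\mathcal Q$ be the space of polynomial maps from $X$ to $Y$ of degree at most two that vanish at $0$. The next theorem covers the constraint mappings $x\mapsto g(x)-\Omega$, with $g$ smooth and $\Omega$ closed and definable.

**Theorem 4.2.** *Let $F=g+H$, where $g$ is $C^\infty$ and $H$ is closed and definable. Then $F+Q_0$ is nondegenerate for almost every $Q_0\in\mathcal Q$.*

*Proof.* Let $\mathcal N^1(F)$ consist of the pairs $(Q,p)$, with $p=(x,y)\in\operatorname{gph}F$, such that $F+Q$ has a barrier $(0,\varepsilon)$ at $(x,y+Q(x))$. Define $\mathcal N^0(F)$ in the same way, but require $\varepsilon<0$.

Let $g_x\in\mathcal Q$ have the same first and second derivatives at $x$ as $g$. By Lemma 3.1(iii), the $C^\infty$ diffeomorphism
$$(Q,x,y)\mapsto(Q+g_x,\;x,\;y-g(x))$$
maps $\mathcal N^i(F)$ onto the definable set $\mathcal N^i(H)$. So the conclusion of Lemma 4.1 holds for both sets $\mathcal N^i(F)$ at almost every $Q_0$.

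Let $(E,\varepsilon)$, with $\varepsilon\geq0$, be a barrier of $G=F+Q_0$ at $(x,y+Q_0(x))$, with associated $\lambda$ and $K$. Then $(Q_0+E,p)\in\mathcal N^1(F)$. For $\delta>0$, choose $Q\in\mathcal Q$ such that
$$Q(x+h)-Q(x)=Eh+(\varepsilon+\delta)\|h\|^2\lambda .$$
By (3), the increments $(h,w')$ of $\operatorname{gph}(G+Q)$ satisfy
$$\langle\lambda,w'\rangle+2K\|w'\|^2\ge\delta\|h\|^2-O(\|h\|^4).$$
So $(Q_0+Q,p)\in\mathcal N^0(F)$, and $\|Q\|\le C(\|E\|+\varepsilon+\delta)$ uniformly for bounded $p$.

The map $(x,y)\mapsto(x,y+Q_0(x))$ is bi-Lipschitz on bounded sets. It sends the fibres of $\mathcal N^1(F)$ and $\mathcal N^0(F)$ over $Q_0$ into $\mathcal P(G)$ and $\mathcal D(G)$, respectively. Applying Lemma 4.1 and letting $\delta\to0$ gives (4). ∎

## 5 Characterization and Stability of Directional Hölder Metric Regularity

For $p\in\operatorname{gph}G$ put
$$\kappa(p)=\min\{1,d(p,\operatorname{Crit}(G))\},\qquad\rho(p)=\min\{1,d(p,\Sigma(G))\}.$$

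**Theorem 5.1.** *Let $G$ be nondegenerate. Then $\Sigma(G)=\operatorname{cl}\mathcal D(G)$ and $\operatorname{Crit}(G)=\operatorname{cl}\mathcal P(G)$. For every $R>0$ there is $c>0$ such that, for all $p=(x,y)\in\operatorname{gph}G$ with $\|p\|\le R$ and all $s>0$,*
$$B\Big(y,\ c\,\kappa(p)\min\{s,\kappa(p)\}+c\,\rho(p)\min\{s,\rho(p)\}^2\Big)\subset G(B(x,s)),\tag{9}$$
*and $m_G(p)\ge c\,\kappa(p)$.*

*Proof.* Let $d_1$ and $d_2$ be the distances from $p$ to $\mathcal P(G)$ and $\mathcal D(G)$, truncated at $1$. Let $c_0\le1$ be the constant in (4) for the radius $R+1$. If $d_j>0$, put $s_j=\min\{s,d_j\}/4$. Then $\mu_G^j\ge c_0d_j/2$ on $\operatorname{gph}G\cap B(p,2s_j)$, and Lemma 3.2 gives
$$B(y,c_0d_js_j^j/8)\subset G(B(x,s)).\tag{10}$$
Thus $G$ is open at every point outside $\operatorname{cl}\mathcal D(G)$ and metrically regular at every point outside $\operatorname{cl}\mathcal P(G)$. Together with Lemma 3.1(i) and (ii), this proves the two equalities. So $d_1=\kappa(p)$ and $d_2=\rho(p)$. Taking the larger of the two radii in (10) gives (9).

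Now let $\kappa(p)>0$, and let $x^*\in D^*G(p)(y^*)$ with $\|y^*\|=1$. For $0<c'<c$ and small $s$, (9) gives $h$ with $\|h\|<s$ and $y-c'\kappa(p)sy^*\in G(x+h)$. Hence $\langle x^*,h\rangle+c'\kappa(p)s\le o(s)$, and so $\|x^*\|\ge c'\kappa(p)$. ∎

In particular, by Lemma 3.1, the best order of ordinary Hölder metric regularity of a nondegenerate $G$ is $1$ outside $\operatorname{Crit}(G)$ and exactly $1/2$ on $\operatorname{Crit}(G)\setminus\Sigma(G)$. No order is possible on $\Sigma(G)$. The directional notion still applies at those points, and our main theorem describes it.

**Theorem 5.2 (cube-root law).** *Let $G$ be nondegenerate. In particular, $G$ may be*

- *$F+A$, where $F$ is closed and definable and $A\in\mathcal L$ is generic; or*
- *$g+H+Q$, where $g$ is $C^\infty$, $H$ is closed and definable, and $Q\in\mathcal Q$ lies outside a null set.*

*Then, for every $\bar p\in\operatorname{gph}G$ and every $e\in Z$, the following are equivalent:*

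*(i) $G$ is open at $\bar p$ in the direction $e$;*

*(ii) $G$ is metrically $\gamma$-regular at $\bar p$ in the direction $e$ for some $\gamma\in(0,1]$;*

*(iii) $G$ is metrically $\frac13$-regular at $\bar p$ in the direction $e$.*

*Moreover:*

*(a) If $\operatorname{Crit}(G)$ does not approach $\bar p$ along $e$, then $G$ is metrically $\frac12$-regular in the direction $e$, and $(\mathrm C_\gamma)$ holds for all $\gamma\le\frac12$.*

*(b) If it does, then $G$ is not metrically $\gamma$-regular in the direction $e$ for any $\gamma>\frac12$, and $(\mathrm C_\gamma)$ fails for all $\gamma$.*

*Proof.* Assume (i), so that $\Sigma(G)\cap V_\delta=\emptyset$ for some $\delta\le1$. By (2), $\rho(p)\ge3\theta\|p-\bar p\|$ on $\operatorname{gph}G\cap V_{\delta/2}$. By (4) and Theorem 5.1, the hypothesis of Theorem 3.1 holds with $j=2$. This gives (iii), which trivially implies (ii).

Assume (ii), and let $(x,y)\in\operatorname{gph}G\cap V_\delta$. For $y'$ close to $y$, the pair $(x,y')$ meets all the restrictions in Definition 2.1. Hence
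$$d(x,G^{-1}(y'))\le\tau\|y'-y\|^\gamma ,\tag{11}$$
and (i) follows.

In case (a), (2) gives $\kappa(p)\ge3\theta\|p-\bar p\|$ on $\operatorname{gph}G\cap V_{\delta/2}$ for some $\delta\le1$. Theorem 3.1 with $j=1$ gives the order $1/2$, and the inequality $m_G\ge c\kappa$ gives $(\mathrm C_\gamma)$ for $\gamma\le1/2$.

In case (b), each open set $V_\delta$ meets $\operatorname{Crit}(G)=\operatorname{cl}\mathcal P(G)$, and hence meets $\mathcal P(G)$. By Lemma 3.1(ii), $m_G$ vanishes at such a point, and (11) fails there for every $\gamma>1/2$. ∎

This gives a generic positive answer to the question of [10] for small graphs and orders up to $1/2$.

**Corollary 5.1.** *Let $F$ be closed and definable with $\dim\operatorname{gph}F\le m$, and let $G=F+A$ with $A$ generic. For every $\bar p\in\operatorname{gph}G$, $e\in Z$ and $\gamma\in(0,\frac12]$, the following are equivalent: openness in the direction $e$, metric $\gamma$-regularity in the direction $e$, and condition $(\mathrm C_\gamma)$.*

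*Proof.* By Theorems 4.1 and 5.1, $\operatorname{Crit}(G)=\Sigma(G)$. Apply Theorem 5.2, noting that directional regularity of one order implies that of every smaller order. ∎

The corollary covers definable square systems of equations. It also covers the variational inequalities $f+N_\Omega$, with $f$ continuous and definable and $\Omega$ closed, convex and definable [14].

The regularity given by Theorem 5.2 is stable, even in directions where the coderivative condition fails.

**Theorem 5.3.** *Let $G$ be nondegenerate and open at $\bar p=(\bar x,\bar y)$ in the direction $e$. There is $\eta>0$ such that $G+g$ is metrically $\frac13$-regular at $\bar p$ in the direction $e$ for every $C^2$ mapping $g$ with*
$$g(\bar x)=0,\qquad\|Dg(x)\|+\|D^2g(x)\|\le\eta\|x-\bar x\|\quad\text{near }\bar x .$$

*Proof.* Let $\Sigma(G)\cap V_\delta=\emptyset$ with $\delta\le1$. Let $c\le1$ be a constant for which (4) holds near $\bar p$, and put $\eta=c\theta$.

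Take $p'=(x,y+g(x))\in\operatorname{gph}(G+g)\cap V_{\delta/2}$ with $t=\|p'-\bar p\|$ small. Then $\|g(x)\|\le\eta t^2\le\theta t$, so (2) gives $\rho(x,y)\ge2\theta t$. By Lemma 3.1(iii),
$$\mu^2_{G+g}(p')\ge\mu^2_G(x,y)-\eta t\ge c\theta t .$$
Theorem 3.1 completes the proof. ∎

A one-sided version of Whitney's cusp [20] shows that no further genericity assumption can improve the order $1/3$.

**Proposition 5.1.** *Let $F:\mathbb R^2\rightrightarrows\mathbb R^2$ be given by*
$$F(x)=\{x_1\}\times[\,x_2^3+x_1x_2,\ +\infty).$$
*For every matrix $A=(a_{ij})$ with $a_{11}\ne-1$, there are a point and a direction in which $F+A$ is metrically $\frac13$-regular, is not metrically $\gamma$-regular for any $\gamma>\frac13$, and violates $(\mathrm C_\gamma)$ for every $\gamma$.*

*Proof.* Put $s=(1+a_{11})x_1+a_{12}x_2$, so that $x_1=\alpha s+\beta x_2$ with $\alpha\ne0$. With $z=x_2+\beta/3$, there are constants $c_i$ such that
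$$(F+A)(x)=\{s\}\times[\,z^3+(\alpha s+c_1)z+c_2s+c_3,\ +\infty).$$
In the affine coordinates $(\alpha s+c_1,z)$ on $X$ and $(\alpha y_1+c_1,\ y_2-c_2y_1-c_3)$ on $Y$, this multifunction is $F$. Directional openness and the three properties in the statement are invariant under such changes. It therefore suffices to treat $F$. Since generic $A$ are among those considered, the implication (i)⇒(iii) of Theorem 5.2 also holds for $F$.

Take $\bar p=0$ and $e=((0,-1),(0,0))$. For $\delta<1$, every graph point $(x,y)\in V_\delta$ has $x_2<0$. The function $z\mapsto z^3+x_1z$ is strictly concave near $x_2$, so it takes smaller values at points $z$ arbitrarily close to $x_2$. For such $z$, one has $y'\in F(y_1',z)$ for all $y'$ near $y$. Thus $F$ is open in the direction $e$, and hence metrically $\frac13$-regular in that direction.

For $x=(0,-t)$ and $y=(0,-2t^3)$,
$$d(y,F(x))=t^3,\qquad d(x,F^{-1}(y))=(2^{1/3}-1)\,t .$$
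If $\gamma>1/3$, these pairs meet the restrictions in Definition 2.1 for small $t>0$, and they violate (1) as $t\to0$.

Finally, the graph points $p_t=((-3t^2,-t),(-3t^2,2t^3))$ approach $0$ along $e$, and $0\in D^*F(p_t)(t,1)$. So $(\mathrm C_\gamma)$ fails. ∎

**Remark 5.1.** The factor $\rho$ in (9) is also sharp. In the example, $\Sigma(F)=\{p_t:t\le0\}$, so $\rho(p_t)$ is comparable to $t$ for small $t>0$. If $(-3t^2,2t^3-r)$ belongs to $F(B((-3t^2,-t),s))$, then $r\le3ts^2+s^3$. The order $1/2$ in Corollary 5.1 is sharp for every function $x^2+ax$, at its vertex and in the direction $(1,0)$.

## 6 Applications to Feasible Directions and the Optimal Value Function

Let $G$ be nondegenerate and let $f:X\times Y\to\mathbb R$ be locally Lipschitz. Consider the feasible set and the optimal value
$$\Phi(y)=G^{-1}(y),\qquad\operatorname{val}(y)=\inf_{x\in\Phi(y)}f(x,y).$$
In [10], feasible arcs are constructed under directional Lipschitz metric regularity. For nondegenerate constraints, openness and a third-order test suffice.

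**Corollary 6.1.** *Let $G$ be open at $\bar p=(\bar x,\bar y)$ in the direction $e=(u,v)\neq0$. Suppose that, as $t\downarrow0$,*
$$(x(t),y(t))=\bar p+te+o(t),\qquad d(y(t),G(x(t)))=o(t^3).$$
*Then there are $\tilde x(t)\in\Phi(y(t))$ with $\tilde x(t)=\bar x+tu+o(t)$. If moreover $\bar x$ is optimal for $\bar y$ and $f$ is differentiable at $\bar p$, then*
$$\limsup_{t\downarrow0}\frac{\operatorname{val}(y(t))-\operatorname{val}(\bar y)}{t}\le Df(\bar p)e .$$

*Proof.* Theorem 5.2 gives $d(x(t),\Phi(y(t)))=o(t)$. Then use $\operatorname{val}(y(t))\le f(\tilde x(t),y(t))$. ∎

The arc in the proof of Proposition 5.1 shows that $o(t^3)$ cannot be replaced by $O(t^3)$.

Let $r(y)$ be the distance, truncated at $1$, from $y$ to the set of parameters at which $\Phi$ is not lower semicontinuous.

**Corollary 6.2.** *Suppose that $G$ has bounded domain. For every $R>0$ there are $c_1,C>0$ with the following property. If $\|y\|\le R$, $\Phi(y)\ne\emptyset$, $r(y)>0$ and $\|y'-y\|\le c_1r(y)^3$, then*
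$$d_H(\Phi(y),\Phi(y'))+|\operatorname{val}(y)-\operatorname{val}(y')|\le C\left(\frac{\|y-y'\|}{r(y)}\right)^{1/2},$$
*where $d_H$ is the Hausdorff distance.*

*Proof.* Let $c$ be the constant in (9) for a ball containing $\operatorname{dom}G\times\bar B(0,R+1)$. If $G$ is not open at $(x,z)$, then $\Phi$ is not lower semicontinuous at $z$. Hence, for $c_1\le1/2$, we have $\rho\ge r(y)/2$ at all graph points over $y$ and over $y'$.

For $y'\neq y$, put $s=\big(4\|y-y'\|/(c\,r(y))\big)^{1/2}$. If $c_1\le c/16$, then $s\le r(y)/2$. So (9) places each point of either fibre within distance $s$ of the other fibre. The estimate for the values follows because $f$ is Lipschitz on bounded sets. ∎

## 7 Conclusions

After a generic linear perturbation of a closed definable multifunction in finite dimensions, directional Hölder metric regularity is equivalent to directional openness, and its order can always be taken to be $1/3$. The order is explained by (9): covering is quadratic in the radius, and its constant decays at most linearly with the distance to the set where openness fails. The constants and the exceptional set are not computed here. For smooth data that are not definable we have used quadratic perturbations, and we leave open whether linear ones suffice.
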